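# The Limits of Variational Inference over the Marginal Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) calls allow a variational objective to be optimized over the exact marginal polytope, which leaves the entropy approximation as the only source of error. We prove that this error cannot be removed. On binary models with $n$ variables, one MAP call bounds the log-partition function to within $n\log 2$. We construct models with bounded degree and bounded potentials on which every entropy bound of semidefinite size $\exp(c\sqrt n)$, optimized over the exact polytope, errs by $(1-\epsilon)n\log 2$. Subadditive bounds also return marginals that are essentially no better than fair coins. These results are unconditional. If P ≠ NP, the same error in the log-partition function is forced on every entropy bound computable in polynomial time. A linear error persists with MAP calls of any fixed order, and with ordinary MAP calls it appears at every coupling strength above the tree uniqueness threshold.

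## 1 Introduction

Variational inference in a Markov random field (MRF) maximizes expected log-potential plus entropy over the marginal polytope. Both the polytope and the entropy are intractable. Methods such as the tree-reweighted (TRW) bound (Wainwright et al., 2005) therefore relax the first and bound the second from above.

Sontag and Jaakkola (2007) obtained better marginals by tightening the polytope. Belanger et al. (2013) observed that Frank-Wolfe can reach the exact polytope through MAP calls. Krishnan, Lacoste-Julien and Sontag (2015) made this approach provably convergent. Their algorithm accepts objectives other than TRW, and their paper closes by calling for better entropy approximations. How accurate can a tractable entropy be, once the polytope is free?

Existing lower bounds do not answer this question. First, hardness of counting does not apply, because the MAP oracle already solves an NP-hard problem. Indeed, an NP oracle suffices for randomized approximate counting (Stockmeyer, 1983; Ermon et al., 2013). Second, lower bounds for convex relaxations (Lee et al., 2015; Kothari and Lin, 2026) exhibit spurious points outside the marginal polytope, and MAP calls exclude all such points. Third, the hardness of recovering potentials from marginals (Bresler et al., 2014; Montanari, 2015) leaves room for coarse but useful approximations of the entropy.

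**Contributions.** We determine the best worst-case error, and it is the trivial one: no tractable entropy bound improves by a constant factor on the constant function $n\log 2$. We prove this unconditionally for convex programs of size $\exp(c\sqrt n)$, and under P ≠ NP for arbitrary polynomial-time bounds.

We then examine two ways around this result. MAP calls of higher order still leave a linear error. So does restricting the degree and the couplings, unless the restriction enforces tree uniqueness. The second statement rests on a general inequality: with bounded degree and potentials, the exact polytope reduces the error of any concave entropy bound by at most a constant factor.

## 2 Background

**Markov Random Fields:** We consider spins $x\in\{\pm1\}^n$ on a graph $G=(V,E)$. The vector $\phi(x)$ lists $x_i$ for $i\in V$ and $x_ix_j$ for $ij\in E$. The model $p_\theta(x)\propto e^{\langle\theta,\phi(x)\rangle}$ has log-partition function $A(\theta)$ and marginal vector $\mu_\theta=\mathbb E_\theta\,\phi(x)$. The marginal polytope $\mathcal M$ is the convex hull of the vectors $\phi(x)$. Let $H(\mu)$ be the largest entropy of a distribution with marginal vector $\mu$. Then (Wainwright and Jordan, 2008)

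$$A(\theta)=\max_{\mu\in\mathcal M}\ \langle\theta,\mu\rangle+H(\mu),$$

and the maximum is attained at $\mu_\theta$. We often specify $\theta$ as a quadratic polynomial in $x$. A constant term shifts exact and approximate values equally.

**Entropy Bounds:** An *entropy bound* is an upper semicontinuous function $\tilde H:\mathcal M\to\mathbb R$ with $\tilde H\ge H$. It gives the upper bound

$$F(\theta):=\max_{\mu\in\mathcal M}\ \langle\theta,\mu\rangle+\tilde H(\mu),$$

and any maximizer $\tilde\mu$ estimates the marginals. We use the two error measures of Krishnan et al. (2015):

$$\zeta_{\log Z}:=F(\theta)-A(\theta),\qquad \zeta_\mu:=\frac1{2n}\sum_{i\in V}|\tilde\mu_i-(\mu_\theta)_i|.$$

We call $\tilde H$ *subadditive* if $\tilde H(\mu)\le\sum_iH(\mu_i)$, where $H(\mu_i)$ is the entropy of a spin with mean $\mu_i$. TRW is subadditive. Any other bound becomes subadditive, and no looser, after taking its minimum with this sum.

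**Size:** A convex set has a *lift of size $R$* if it is an affine image of an affine slice of the cone of $R\times R$ positive semidefinite (PSD) matrices. Linear programs with $R$ inequalities are a special case.

**Definition 2.1.** A function $\tilde H$ on $\mathcal M$ has *size at most $R$* if some set $\mathcal C$ with a lift of size $R$ satisfies, for all $\mu\in\mathcal M$ and $h\in\mathbb R$,

$$h\le\tilde H(\mu)\ \Longrightarrow\ (\mu,h)\in\mathcal C\ \Longrightarrow\ h\le\tilde H(\mu)+1 .$$

Nothing is required outside $\mathcal M$, so the description of $\mathcal M$ is not charged. The set $\mathcal C$ may depend on $G$ arbitrarily, and need not be efficiently constructible.

The usual bounds have polynomial size. For $0\le a\le b\le1$, the function $-a\log(a/b)$ is within $1/N$ of $\min_q(qb-a-a\log q)$ over $q\in\{1/N,\dots,1\}$. This covers TRW and the conditional entropy decompositions of Globerson and Jaakkola (2007) with clusters of logarithmic size. Minimizing TRW over the spanning tree polytope gives a minimum-cost arborescence with conditional entropies as costs, which has a compact linear program. Bounds built from matrix logarithms (e.g. Beyler and Bach, 2024) can be treated with the approximations of Fawzi et al. (2019).

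## 3 Optimizing over the Exact Marginal Polytope

**Motivation:** The constant bound $\tilde H=n\log 2$ needs one MAP call and has $\zeta_{\log Z}\le n\log2$. Reporting a fair coin for every variable needs no computation and has $\zeta_\mu\le1/2$. Our main result is that tractable entropy bounds improve on neither guarantee.

**Theorem 3.1 (No small entropy bound beats the trivial one).** *For every $\epsilon>0$ there are $\Delta,\beta,c>0$ with the following property. For arbitrarily large $n$, there is an $n$-node graph of maximum degree at most $\Delta$, and a distribution over potentials with $\|\theta\|_\infty\le\beta$, such that every entropy bound of size at most $e^{c\sqrt n}$ satisfies*

$$\zeta_{\log Z}\ \ge\ (1-\epsilon)\,n\log2$$

*with probability at least $1-e^{-c\sqrt n}$. If the bound is subadditive, then on the same event $\zeta_\mu\ge\frac12-\epsilon$ for every maximizer.*

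The proof is in App. B. In the hard models almost every variable is nearly frozen, yet a subadditive bound reports almost every variable as nearly uniform.

Giving up the upper bound does not help. Suppose $\tilde H$ is concave, continuous and of size at most $e^{c\sqrt n}$, and $|F-A|\le\tau$ for all $\theta$. By conjugacy, $\tilde H+\tau$ is an entropy bound, and its error is at most $2\tau$. Hence $\tau\ge\frac{1-\epsilon}2n\log2$ on these graphs. The constant $\frac12n\log2$ matches this.

**Polynomial-Time Bounds:** Under a complexity assumption we can drop concavity, and also let the bound depend on the potentials.

**Theorem 3.2.** *For every $\epsilon>0$ there is $\Delta$ such that the following implies* P = NP. *A polynomial-time algorithm, given $G$ of maximum degree at most $\Delta$, rational $\theta$ and rational $\mu\in\mathcal M$, evaluates an entropy bound $\tilde H_{G,\theta}(\mu)$ to within $1$, and this bound always has $\zeta_{\log Z}\le(1-\epsilon)n\log2$ at $\theta$.*

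**Higher-Order MAP Calls:** A stronger oracle would give the entropy bound access to globally consistent marginals on larger clusters. Let $\phi_k(x)$ list all multilinear monomials of degree $1$ to $k$, whether or not they lie in the graph. Let $\mathcal M_k$ be the convex hull of these vectors. The definitions of Sec. 2 apply with $\mathcal M_k$ in place of $\mathcal M$.

**Theorem 3.3.** *For every $k\ge2$ there are $c>0$ and arbitrarily large graphs of bounded degree on which every entropy bound over $\mathcal M_k$ of size at most $e^{c\sqrt n}$ has $\zeta_{\log Z}\ge cn$ for some pairwise model.*

**Weak Couplings:** The constants $\Delta$ and $\beta$ in Theorem 3.1 are large. To treat small ones, we first bound what MAP calls can gain on any model.

**Theorem 3.4 (Contraction inequality).** *Let $G$ have maximum degree at most $\Delta$, and let $\|\theta\|_\infty\le\beta$. There is $\delta>0$, depending only on $\Delta$ and $\beta$, such that*

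$$(1-\delta)\mu_\theta+\delta\,[-1,1]^{V\cup E}\subseteq\mathcal M. \tag{1}$$

*Consequently, let $\mathbb L$ be convex with $\mathcal M\subseteq\mathbb L\subseteq[-1,1]^{V\cup E}$, and let $\tilde H$ be concave on $\mathbb L$ with $\tilde H\ge H$ on $\mathcal M$. The optimal values over the two sets satisfy*

$$\delta\,\big(F_{\mathbb L}(\theta)-A(\theta)\big)\ \le\ F_{\mathcal M}(\theta)-A(\theta)\ \le\ F_{\mathbb L}(\theta)-A(\theta).$$

Krishnan et al. contract $\mathcal M$ towards the uniform distribution to control gradients. Here we contract the relaxation towards the true marginals until it fits inside $\mathcal M$.

**Theorem 3.5 (Failure above the uniqueness threshold).** *Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. There are $c>0$ and arbitrarily large graphs of maximum degree at most $\Delta$ on which every entropy bound of size at most $e^{c\sqrt n}$ has $\zeta_{\log Z}\ge cn$ for some $\theta$ with $\|\theta\|_\infty\le\beta$. If the bound is subadditive, then $\zeta_\mu\ge c$ after adding a suitable uniform field of bounded strength.*

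This is the threshold at which approximate counting without an oracle passes from easy to hard (Sinclair et al., 2014; Sly and Sun, 2012). Theorem 3.2 is proved in App. B, Theorem 3.3 in App. C, and Theorems 3.4 and 3.5 in App. D.

## 4 Hiding Entropy from the Marginals

The hard model has two modes. In *code mode*, a vector $z$ must be a codeword, and many other variables are nearly unconstrained. In *free mode*, $z$ is arbitrary and those variables are frozen. We arrange that the marginals do not reveal the mode. An entropy bound must be large at every codeword. A small convex program then stays large at points far from the code, where the true entropy is low. Free mode places these points inside $\mathcal M$, so MAP calls cannot remove them.

**The Code:** A distribution on $\{\pm1\}^m$ is *$D$-wise uniform* if every $D$ coordinates are independent and unbiased.

**Lemma 4.1.** *There is $\alpha>0$ such that, for every multiple $m$ of $30$, there is a map $\chi:\{\pm1\}^{m/10}\to\{\pm1\}^m$ with the following properties. Each coordinate $\chi_e(w)$ is a product of three inputs. Each input occurs in $30$ coordinates. For uniform $w$, the vector $\chi(w)$ is $\lfloor\alpha m\rfloor$-wise uniform.*

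Let $\mathcal X$ be the image of $\chi$.

**Lemma 4.2 (Small lifts reach far from the code).** *Fix $k\ge1$ and $\rho\in(0,1)$. There is $c>0$ such that the following holds for large $m$. Let $\mathcal K$ be a convex set of vectors with entries in $[-1,1]$ that contains $\phi_k(z)$ for all $z\in\mathcal X$ and has a lift of size at most $e^{c\sqrt m}$. With probability at least $1-e^{-c\sqrt m}$, a uniform $y\in\{\pm1\}^m$ satisfies:*

1. *$\langle y,z\rangle\le m/2$ for all $z\in\mathcal X$;*
2. *$\|u-\phi_k(\rho y)\|_\infty\le e^{-c\sqrt m}$ for some $u\in\mathcal K$.*

**Masking:** The mode is hidden by secret sharing. The next lemma adapts the protocol of Chaum (1988) and the private circuits of Ishai et al. (2003). Broadbent and Grilo (2020) use a related idea for the quantum marginal problem.

**Lemma 4.3 (Masking).** *Fix $k\ge1$. Consider a system of Boolean constraints on $N$ bits, with bounded arity and a bounded number of constraints per bit. Declare some bits visible. There is a graph of bounded degree on $O(N)$ binary variables, which include a copy of each visible bit, and a pairwise penalty $\Pi$ on it with bounded coefficients and nonnegative integer values, such that:*

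1. *Every configuration decodes to an assignment of the bits. The number of violated constraints plus the number of incorrect visible copies is at most $\Pi$.*
2. *Every solution $\sigma$ is the decoding of the same number $\Lambda\ge1$ of configurations with $\Pi=0$. Let $P_\sigma$ be uniform on them.*
3. *Under $P_\sigma$, the law of any $k$ variables depends on $\sigma$ only through at most $k$ visible bits. The node and edge marginals are affine functions of the visible bits.*

## Related Work on the Accuracy of Variational Bounds

Convex hierarchies are known to be accurate on dense models (Risteski, 2016) and under suitable decay of interactions (Scalet et al., 2025). Jain et al. (2018) prove lower bounds for methods that optimize over a restricted family of distributions. The closest work on the entropy itself is that of Bresler et al. (2014) and Montanari (2015). Bresler et al. also exploit the distance between Gibbs marginals and the boundary of $\mathcal M$.

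Size lower bounds for general semidefinite relaxations of constraint satisfaction are due to Lee et al. (2015). Exponential bounds were recently obtained by Kothari and Lin (2026) and, through bounded independence, in arXiv:2612.35578. Lemma 4.2 is a statement of the latter kind, and we claim no priority for it. App. E gives a short proof of the form we need. The contribution here is to obtain lower bounds when the exact polytope is supplied, and to reach the largest possible error.

## 5 Discussion

Supplying the exact marginal polytope does not make variational upper bounds accurate. In the worst case, TRW over $\mathcal M$ is already as good as any tractable alternative, and so is a single MAP call. This is consistent with the gains observed by Krishnan et al., since the factor $1/\delta$ in Theorem 3.4 can be large. Guarantees for new entropy bounds will have to use structure in the model.

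Two quantitative questions remain. The exact entropy has size $2^{O(n)}$, whereas we exclude only size $e^{c\sqrt n}$. The square root enters solely through Lemma 4.2. Also, the constant in Theorem 3.3 depends on $k$, and we do not know whether it must.

## A Preliminaries

### A.1 Proof of Lemma 4.1

We use the standard random construction. Take three independent uniform partitions of $[m]$ into classes of size $30$. Assign one input to each class, and let $\chi_e$ be the product of the three inputs whose classes contain $e$. The product $\prod_{e\in S}\chi_e(w)$ has mean zero unless every class meets $S$ in an even number of points.

Let $|S|=s\le m/2$. If this happens for one partition, then $S$ splits into pairs that each lie in a class. There are at most $s^{s/2}$ pairings, and each has probability at most $(60/m)^{s/2}$. The expected number of bad sets of size $s$ is thus at most

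$$(em/s)^s(60s/m)^{3s/2}=\big(e\,60^{3/2}\sqrt{s/m}\big)^s .$$

For small $\alpha$ and $1\le s\le\alpha m$, this is at most $4^{-s}$. These bounds sum to less than $1$. ∎

### A.2 Proof of Lemma 4.3

**Construction.** Work over $\mathbb F_2$. Give each bit $b$ the shares $b_0,\dots,b_k$, and decode $b$ as their sum. Write each constraint as a multilinear polynomial equation, substitute these sums, and expand. The result has the form $t_1+\dots+t_r=0$, where each term is a constant or a product of shares of *distinct* bits. For each visible bit, add a copy $\bar b$ and the equation $\bar b+b_0+\dots+b_k=0$. Pad with zero terms so that $r>k$ in every equation.

For each equation, introduce masks $p_{ij}=p_{ji}$ for $i\ne j$ in $[r]$, and impose the $r$ *checks*

$$t_i=\textstyle\sum_{j\ne i}p_{ij}.$$

Each check involves a bounded vector $v$ of variables. For each assignment $a$ satisfying it, introduce a variable $I_a\in\{0,1\}$. Give the check the real-valued penalty

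$$\Big(\sum_aI_a-1\Big)^2+\sum_aI_a\,d_{\rm Hamming}(v,a).$$

This is a quadratic with nonnegative integer values. It vanishes exactly when the check holds and $I$ is the indicator of $v$. Let $\Pi$ be the sum of all these penalties.

A *block* consists of the variables of a check and its indicators. A variable in no check is a block by itself. The graph is the union of the cliques on the blocks, and it has the stated size and degree.

**Parts 1 and 2.** The checks of an equation sum to that equation. So each failing equation has a failing check, which proves part 1. On a connected graph, the number of edge labelings over $\mathbb F_2$ with prescribed vertex sums is the same positive number for every prescription with total zero. Applying this to the masks proves part 2. It also shows that, under $P_\sigma$, the shares are uniform subject to their sums.

**Part 3.** Take at most $k$ blocks. They contain at most $k$ shares of each bit, so the shares in them are independent and uniform, whatever $\sigma$ is.

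Condition on all shares. In one equation, let $T\subsetneq[r]$ index the chosen checks. Fix the masks that touch $T$ in any way that satisfies those checks. The remaining masks form a complete graph on $[r]\setminus T$, and their prescribed vertex sums have total zero. The number of completions is therefore constant. So the masks touching $T$ are uniform subject to the checks in $T$, and their law depends only on $(t_i)_{i\in T}$. The indicators are functions of the other variables in their block.

Hence the law of the chosen blocks depends on $\sigma$ only through the visible copies in them. Each block contains at most one such copy. Any $k$ variables lie in $k$ blocks. Each node and each edge lies in one block, and every function of one bit is affine. ∎

## B The Worst-Case Error

### B.1 The Graph

Fix a small $\eta\in(0,1/4]$. Choose an odd $K$ with $K^{-2}\le\eta$ and an integer $\lambda$ with $e^{-2\lambda}\le\eta^2$. Call the indices $e\in[m]$ *sites*. Take an expander of bounded degree on the sites, in which every set $S$ with $|S|\le m/2$ has at least $|S|$ outgoing edges.

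The constraint system has the inputs $w$ of Lemma 4.1. At each site it has a spin $z_e$, a mode $s_e\in\{\text{code},\text{free}\}$, and control spins $a_{e,1},\dots,a_{e,K}$ with sum $S_e$. The constraints are:

- $s_e=s_f$ on every edge of the expander;
- if $s_e=\text{code}$, then $z_e=\chi_e(w)$ and $|S_e|=K$;
- if $s_e=\text{free}$, then $|S_e|=1$.

The spins $z_e$ and the controls are visible. Apply Lemma 4.3 with $k=1$, and call the result the *core*. From now on, $z_e$, $a_{e,j}$ and $S_e$ refer to the visible copies.

At each site, add $Q$ *outputs* $o_{e,1},\dots,o_{e,Q}$, each adjacent to the $K$ controls of that site. Choose the constant $Q$ so that the core has at most $\eta^2Qm$ variables. Then $Qm\le n\le(1+\eta^2)Qm$, and the degree is bounded.

For $u\in[-1,1]^m$, define a vector $\mu(u)$ as follows. Its core coordinates are the affine functions of Lemma 4.3, evaluated at $z=u$ with all controls set to $0$. Each output has mean $0$. Each edge between an output and a control has correlation $1/K$. The map $u\mapsto\mu(u)$ is affine.

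**Lemma B.1.** *Every $\mu(u)$ is the marginal vector of a distribution supported on $\{\Pi=0\}$. For $z\in\mathcal X$, we have $H(\mu(z))\ge h_0:=Qm(\log2-\eta)$.*

*Proof.* For the first claim, use free mode with any $w$. Draw $z$ with mean $u$. Draw the controls at each site uniformly subject to $|S_e|=1$. Draw the core from $P_\sigma$ for the resulting solution $\sigma$, and set $o_{e,i}=S_e$. Controls and outputs have mean zero, and by symmetry $\mathbb E\,o_{e,i}a_{e,j}=\mathbb E\,S_e^2/K=1/K$.

For the second claim, use code mode with $\chi(w)=z$. Set the controls at each site to a common uniform sign, and draw the core from $P_\sigma$. Given the core, draw the outputs independently with means $a_{e,1}/K$. The marginal vector is $\mu(z)$, and each output has conditional entropy at least $\log2-K^{-2}$. ∎

### B.2 The Potentials

Let $L=2Q(\lambda K+2)$. For $y\in\{\pm1\}^m$ and $t\in[0,\eta]$, define

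$$\theta^{y,t}=-2L\,\Pi+L\langle y,z\rangle+\sum_{e,i}(\lambda S_e+t)\,o_{e,i}.$$

Its node and edge coefficients are bounded independently of $m$.

**Lemma B.2.** *If $\langle y,z\rangle\le m/2$ for all $z\in\mathcal X$, then*

$$Lm+Qm(\lambda+t)\ \le\ A(\theta^{y,t})\ \le\ Lm+Qm(\lambda+t+2\eta^2).$$

*Proof.* The lower bound is the value of one configuration: free mode, $\Pi=0$, $z=y$, and all $S_e=o_{e,i}=1$.

For the upper bound, fix a core configuration and sum out the outputs. The logarithm of this sum is $-2L\Pi+\sum_eg_e$, where

$$g_e=Ly_ez_e+Q\log\big(2\cosh(\lambda S_e+t)\big).$$

The second term of $g_e$ is always at most $L/2$.

Decode the configuration and choose a majority mode. Call a site *bad* if it is in the other mode, violates its site constraint, or has an incorrect visible copy. By expansion and part 1 of Lemma 4.3, there are at most $\Pi$ bad sites.

If the majority is free, a good site has $g_e\le L+Q(\lambda+t+\eta^2)$. If the majority is code, a good site has $g_e\le Ly_e\chi_e(w)+L/2$, and these bounds sum over all sites to at most $Lm$. In both cases, a bad site exceeds the bound by at most $2L$. Therefore

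$$-2L\Pi+\sum_eg_e\le Lm+Qm(\lambda+t+\eta^2).$$

Summing over core configurations adds at most $\eta^2Qm$. ∎

### B.3 Proof of Theorem 3.1

The potentials are $\theta=\theta^{y,\eta}$ with $y$ uniform. Let $\mathcal C$ witness that $\tilde H$ has size at most $R$, and define

$$\mathcal K=\{u\in[-1,1]^m:(\mu(u),h_0)\in\mathcal C\}.$$

This set has a lift of size $R+2m$, and it contains $\mathcal X$ by Lemma B.1. Since $n=\Theta(m)$, Lemma 4.2 applies when $c$ is small. Use it with $k=1$ and $\rho=1-\eta Q/(2L)$. With the stated probability, the hypothesis of Lemma B.2 holds and some $u\in\mathcal K$ satisfies $L\langle y,u\rangle\ge Lm-\eta Qm$.

**Log-partition function.** By Lemma B.1, $\mu(u)$ lies in $\mathcal M$ and has expected penalty zero. Definition 2.1 then gives $\tilde H(\mu(u))\ge h_0-1$. Hence

$$F(\theta)\ge Lm-\eta Qm+\lambda Qm+h_0-1 .$$

Subtracting the upper bound of Lemma B.2 gives, for large $m$,

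$$\zeta_{\log Z}\ge Qm(\log2-4\eta). \tag{2}$$

**Marginals.** The function $t\mapsto A(\theta^{y,t})$ is convex. By Lemma B.2,

$$\mathbb E_\theta\sum_{e,i}o_{e,i}\ \ge\ \frac{A(\theta^{y,\eta})-A(\theta^{y,0})}{\eta}\ \ge\ (1-2\eta)Qm .$$

A maximizer $\tilde\mu$ lies in $\mathcal M$, so $\langle\theta,\tilde\mu\rangle\le A(\theta)$ and thus $\tilde H(\tilde\mu)\ge\zeta_{\log Z}$. Pinsker's inequality gives $H(\tilde\mu_i)\le\log2-\tilde\mu_i^2/2$. Subadditivity and (2) then yield $\sum_i\tilde\mu_i^2\le10\eta Qm$. By Cauchy-Schwarz, the estimated means of the outputs sum to at most $\sqrt{10\eta}\,Qm$. Therefore

$$\zeta_\mu\ge\frac{1-2\eta-\sqrt{10\eta}}{2(1+\eta^2)} .$$

Taking $\eta$ small proves both claims. ∎

### B.4 Proof of Theorem 3.2

Satisfiability is NP-complete for 3-CNF formulas in which each variable occurs a bounded number of times. Given such a formula with $m$ clauses, repeat the construction of App. B.1 without the spins $z_e$. In code mode, require instead that $w$ satisfy clause $e$.

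There is now a single vector $\mu$. It lies in $\mathcal M$ because of free mode. It is computable in polynomial time, since App. A.2 describes the law of each block explicitly. Let $\theta=-Lm\,\Pi+\lambda\sum_{e,i}S_eo_{e,i}$, so that $\langle\theta,\mu\rangle=\lambda Qm$.

If the formula is satisfiable, the proof of Lemma B.1 gives $\tilde H_{G,\theta}(\mu)\ge Qm(\log2-\eta)$.

If it is unsatisfiable, every core configuration with $\Pi=0$ is in free mode. After summing out the outputs, such a configuration has log-weight at most $Qm(\lambda+\eta^2)$. Every other core configuration has log-weight at most $-Lm+Lm/2<0$. So $A(\theta)\le Qm(\lambda+2\eta^2)$, and

$$\tilde H_{G,\theta}(\mu)\le F(\theta)-\langle\theta,\mu\rangle\le(1-\epsilon)n\log2+2\eta^2Qm .$$

For small $\eta$ the two cases differ by $\Omega(m)$. One evaluation therefore decides satisfiability for all large $m$. ∎

## C Higher-Order MAP Calls

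We prove Theorem 3.3. Keep $w$, $z_e$, $s_e$ and the equalities between modes from App. B.1. Replace the controls by five *spare* bits per site, and add no outputs. Code mode requires $z_e=\chi_e(w)$. Free mode requires the spare bits to equal $+1$. Only $z$ is visible. Apply Lemma 4.3 with the given $k$, so that $n=\Theta(m)$.

By part 3 of that lemma, each moment of order at most $k$ of $P_\sigma$ is a polynomial of degree at most $k$ in $z$. So the moment vector equals $\mu(\phi_k(z))$ for a fixed affine map $\mu(\cdot)$.

For $z\in\mathcal X$, use code mode with uniform spare bits. This shows that $H(\mu(\phi_k(z)))\ge h_0:=\log\Lambda+5m\log2$. Let

$$\mathcal K=\{u:\|u\|_\infty\le1,\ (\mu(u),h_0)\in\mathcal C\}.$$

This set has a lift of size $R+O(m^k)$. Take $y$ and $u$ from Lemma 4.2 with $\rho=0.95$.

**The point $\mu(u)$ lies in $\mathcal M_k$.** Let $\pi$ be the product distribution on $z$ with mean $\rho y$. The polynomials

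$$\psi_S(z)=\prod_{e\in S}\frac{z_e-\rho y_e}{\sqrt{1-\rho^2}},\qquad |S|\le k,$$

are orthonormal under $\pi$, and their values and coefficients are bounded. Regard $u$ as a linear functional on polynomials of degree at most $k$ that maps $1$ to $1$. For $S\ne\emptyset$, its value $u[\psi_S]$ is $O(e^{-c\sqrt m})$. Hence, for large $m$,

$$\pi\cdot\Big(1+\sum_{1\le|S|\le k}u[\psi_S]\,\psi_S\Big)$$

is a probability distribution, and its moment vector is $u$. Drawing $z$ from it and using free mode realizes $\mu(u)$ with $\Pi=0$.

**The error.** Let $\theta=-\Gamma\Pi+10\langle y,z\rangle$. Evaluating the objective at $\mu(u)$ gives $F(\theta)\ge9m+h_0-1$ for every $\Gamma$. As $\Gamma\to\infty$, only configurations with $\Pi=0$ contribute to the partition function. Counting the two modes separately, its limit is at most

$$\Lambda\big(2^{2m}e^{10m}+2^{6m}e^{5m}\big)<\Lambda e^{12m}.$$

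For large $\Gamma$ and $m$, we obtain $\zeta_{\log Z}\ge(5\log2-3)m-1\ge m/3$. ∎

## D Weak Couplings

### D.1 Proof of Theorem 3.4

Let $p=2^{-(\Delta+1)}e^{-2(\Delta+1)^2\beta}$ and $\delta=p/(\Delta+1)^4$. We show that $\mathcal M$ contains the $\ell_\infty$ ball of radius $2\delta$ around $\mu_\theta$, which implies (1). By separation, it suffices to prove that every $f(x)=\langle g,\phi(x)\rangle$ satisfies

$$\max_xf(x)-\mathbb E_\theta f\ge2\delta\|g\|_1. \tag{3}$$

Let $g_i^*$ be the largest absolute coefficient of $g$ on node $i$ and its edges. Then $\sum_ig_i^*\ge\|g\|_1/(\Delta+1)$. Greedily color the nodes with $(\Delta+1)^3$ colors so that nodes of the same color are at distance at least $4$. Some color class $I$ has $\sum_{i\in I}g_i^*\ge\|g\|_1/(\Delta+1)^4$.

The closed neighborhoods of the nodes in $I$ are disjoint, and no edge joins two of them. Condition on all spins outside them. Then $f$ is a constant plus $\sum_{i\in I}f_i$, where $f_i$ depends only on the closed neighborhood of $i$. The function $f_i$ has a nonconstant Fourier coefficient of magnitude $g_i^*$, so its maximum and minimum differ by at least $2g_i^*$.

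At most $(\Delta+1)^2$ potentials touch a neighborhood, so each of its configurations has conditional probability at least $p$. Thus $\max f_i$ exceeds the conditional mean of $f_i$ by at least $2pg_i^*$. Summing over $I$ and averaging over the conditioning proves (3).

For the second claim, let $\mu\in\mathbb L$. The objective is concave, and it is at least $A(\theta)$ at $\mu_\theta$. Evaluating it at $(1-\delta)\mu_\theta+\delta\mu\in\mathcal M$ gives

$$F_{\mathcal M}(\theta)\ge(1-\delta)A(\theta)+\delta\big(\langle\theta,\mu\rangle+\tilde H(\mu)\big).$$

Taking the supremum over $\mu$ gives the first inequality. The second follows from $\mathcal M\subseteq\mathbb L$. ∎

### D.2 Proof of Theorem 3.5

We use the phase gadgets that originate with Sly (2010). Decrease $\beta$ slightly, staying above the threshold, so that $e^{-2\beta}$ is rational. The following is Lemma 9 of Cai et al. (2016, arXiv numbering), with their tolerance set to $1/2$ and only their positive terminals retained.

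**Lemma D.1 (Cai et al.).** *There are $b_-<b_+$, depending only on $\Delta$ and $\beta$, such that the following holds for every $r$. Some graph of maximum degree at most $\Delta$ has $r$ terminals of degree at most $\Delta-1$ whose joint law $P$, under couplings $-\beta$ and no fields, satisfies*

$$\tfrac18\max(\pi_+,\pi_-)\le P\le2(\pi_++\pi_-).$$

*Here $\pi_\pm$ is the law of independent spins with mean $b_\pm$.*

For a terminal $v$, let $\xi_v$ be the affine function of its spin that has mean $\pm1$ under $\pi_\pm$.

**The model.** Write $\chi_e(w)=w_{e_1}w_{e_2}w_{e_3}$. On $N=O(m)$ spins $\sigma=(w,z,a,a')$, define

$$\mathcal E_y(\sigma)=\langle y,z\rangle-\sum_e\big(w_{e_1}+w_{e_2}+w_{e_3}+z_e+2a_e+2a'_e\big)^2 .$$

If $z_e=\chi_e(w)$, the $e$-th square can be made zero. Otherwise it is at least $4$. Hence $\max_\sigma\mathcal E_y=\max_{z\in\mathcal X}\langle y,z\rangle$ for $y\in\{\pm1\}^m$.

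Replace each of the $N$ spins by a gadget, and let $A_0$ be the sum of the gadgets' log-partition functions. Fix an integer $t$. Expand $\mathcal E_y$ into multilinear monomials, and add $t$ copies of it to the potentials, each scaled by $t^{-1/2}$. In doing so, replace every occurrence of a spin by $\xi_v$ for a fresh terminal $v$ of that spin's gadget. Each gadget needs $O(t)$ terminals. Call the result $\theta^y$.

The degree is at most $\Delta$, and $\|\theta^y\|_\infty\le\beta$ for large $t$. Moreover,

$$\langle\theta^y,\mu\rangle=\langle\theta^0,\mu\rangle+\sqrt t\,\langle y,u(\mu)\rangle,$$

where $u_e(\mu)$ is the average mean of $\xi_v$ over the $t$ terminals used for the monomial $y_ez_e$. Below, the constants in $O(m)$ do not depend on $t$.

**Upper bound on $A$.** Let $\pi_\sigma$ be the product over the gadgets of the laws $\pi_\pm$ selected by $\sigma$. Under $\pi_\sigma$, the added nonconstant terms are independent. There are $O(tm)$ of them, each of magnitude $O(t^{-1/2})$. The mean of everything added is $\sqrt t\,\mathcal E_y(\sigma)$. Hoeffding's lemma and the bound $P^{\otimes N}\le2^N\sum_\sigma\pi_\sigma$ give

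$$A(\theta^y)\le A_0+\sqrt t\,\max_{z\in\mathcal X}\langle y,z\rangle+O(m). \tag{4}$$

**Lower bound on $F$.** For $z\in\mathcal X$, extend $z$ to a $\sigma$ at which all the squares vanish. Draw the terminals from $\pi_\sigma$, and draw the rest of each gadget from its conditional Gibbs law. This distribution has relative entropy at most $N\log8$ with respect to the uncoupled gadgets. So its marginal vector $\mu$ satisfies $u(\mu)=z$ and

$$\langle\theta^0,\mu\rangle+H(\mu)\ge h_0:=A_0-N\log8 .$$

It follows that $\mathcal X$ is contained in

$$\mathcal K=[-1,1]^m\cap\big\{u(\mu):\|\mu\|_\infty\le1,\ (\mu,\ h_0-\langle\theta^0,\mu\rangle)\in\mathcal C\big\},$$

which has a lift of size $R+O(n)$. Apply Lemma 4.2 with $k=1$ and $\rho=0.8$, and use (4). We obtain $y$ and $(\mu,h)\in\mathcal C$ with $\|\mu\|_\infty\le1$ such that, for $\theta=\theta^y$,

$$\langle\theta,\mu\rangle+h\ \ge\ h_0+\tfrac34\sqrt t\,m\ \ge\ A(\theta)+\tfrac14\sqrt t\,m-O(m)\ \ge\ A(\theta)+m .$$

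The last step fixes $t$ as a large constant, so $n=\Theta(m)$.

The vector $\mu$ may lie outside $\mathcal M$. However, the point $(1-\delta)(\mu_\theta,H(\mu_\theta))+\delta(\mu,h)$ lies in $\mathcal C$, and its first component lies in $\mathcal M$ by (1). Thus $\zeta_{\log Z}\ge\delta m-1\ge c'n$ for a constant $c'>0$.

**Marginals.** Let $\theta_s$ be $\theta$ with a field $s$ added at every node, and let $\Psi(s)=F(\theta_s)-A(\theta_s)$. Starting from the all-ones configuration, each flipped spin lowers the log-potential by at least $2(s-(\Delta+1)\beta)$. For a subadditive bound, maximizing over each node marginal separately gives

$$\Psi(s)\le n\log\big(1+e^{-2(s-(\Delta+1)\beta)}\big).$$

So $\Psi(s_0)\le c'n/2$ for a constant $s_0$, whereas $\Psi(0)\ge c'n$. The function $\Psi$ is Lipschitz. At almost every $s$, its derivative is $\sum_i(\tilde\mu_i-(\mu_{\theta_s})_i)$ for every maximizer $\tilde\mu$. Hence $\zeta_\mu\ge c'/(4s_0)$ for some $s\in[0,s_0]$. ∎

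## E Bounded Independence and Semidefinite Lifts

We prove Lemma 4.2. By Hoeffding's inequality and a union bound, its first property fails with probability at most $2^{m/10}e^{-m/8}=e^{-\Omega(m)}$.

Let $D=\lfloor\alpha m\rfloor$, let $\nu$ be the law of $\chi(w)$, and let $R$ be the size of the lift. The second property follows by Markov's inequality from

$$\mathbb E_y\,\mathrm{dist}_\infty(\phi_k(\rho y),\mathcal K)\le(R+1)\,e^{-\Omega(\sqrt D)}. \tag{5}$$

For a matrix-valued function $f$ on $\{\pm1\}^m$, let $\|f\|_p$ be the $L^p$ norm of its Frobenius norm $|f(y)|$ under the uniform distribution. Let $f^{\le\ell}$ be its Fourier truncation to degree $\ell$. The noise operator $T_\gamma$ multiplies the part of degree $j$ by $\gamma^j$. We use hypercontractivity (O'Donnell, 2014, Ch. 9):

$$\|T_{\sqrt\gamma}f\|_2\le\|f\|_{1+\gamma},\qquad \|f^{\le\ell}\|_q\le(q-1)^{\ell/2}\|f\|_2\quad(q\ge2).$$

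Both extend from scalars to matrices because $|T_\gamma f|\le T_\gamma|f|$.

### E.1 Factorization

For each $y$, choose $g$ with $\|g\|_1\le1$ so that the affine function $l_y(u)=\sup_{\mathcal K}\langle g,\cdot\rangle-\langle g,u\rangle$ satisfies $l_y(\phi_k(\rho y))=-\mathrm{dist}_\infty(\phi_k(\rho y),\mathcal K)$. On $\mathcal K$ we have $0\le l_y\le2$.

We follow Gouveia et al. (2013). Restrict the lift to the smallest face of the PSD cone that contains it, so that it is strictly feasible. Semidefinite duality then expresses $l_y$ as an inner product with a PSD matrix plus a nonnegative constant. Hence there are PSD matrices of order at most $R+1$ with

$$l_y(\phi_k(z))=\mathrm{tr}\big(Y_zB(y)\big)\qquad\text{for all }z\in\mathcal X\text{ and all }y .$$

Next we rescale (compare Briët et al., 2015). Restrict to the span of the ranges of the $Y_z$. After a congruence, the identity maximizes the determinant over their convex hull. First-order optimality gives $\mathrm{tr}\,Y_z\le R+1$. Since the identity is an average of the $Y_z$, we also have $\mathrm{tr}\,B(y)\le2$. Divide by these bounds, so that all traces are at most $1$.

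Let $d=\lfloor D/2\rfloor\ge k$. In the spirit of pseudo-calibration (Barak et al., 2016), define

$$\Phi(f)=\mathbb E_{z\sim\nu}\,\mathrm{tr}\big(Y_z\,f^{\le d}(z)\big).$$

Cauchy-Schwarz and $D$-wise uniformity give $|\Phi(f)|\le\|f\|_2$. Write $l_y(\phi_k(z))=\sum_{|S|\le k}l_S(y)\prod_{e\in S}z_e$. Monomials of degree at most $d$ are orthonormal under $\nu$, so

$$2(R+1)\,\Phi(T_\rho B)=\sum_S\rho^{|S|}\,\widehat{l_S}(S)=\mathbb E_y\,l_y(\phi_k(\rho y)).$$

To prove (5), it remains to show that $\Phi(T_\rho B)\ge-e^{-\Omega(\sqrt D)}$.

### E.2 Decomposition into Squares

**Lemma E.1.** *Let $B$ be PSD-valued, let $\gamma\in[0,1]$, and let $B'=T_\gamma B-(T_\gamma\sqrt B)^2$. Then $0\preceq B'\preceq T_\gamma B$ and $\|B'\|_2\le\|B\|_2/\sqrt3$.*

*Proof.* Fix $y$, and let $a,b$ be the values of $\sqrt B$ at two independent noisy copies of $y$. Then $B'(y)=\frac12\mathbb E(a-b)^2\succeq0$. The bound $B'\preceq T_\gamma B$ is immediate, and it gives $|B'|\le|T_\gamma B|$.

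We use an inequality of Powers-Størmer type. If $v$ is a unit eigenvector of $a-b$ with eigenvalue $\kappa$, then

$$|v^\top(a^2-b^2)v|=|\kappa|\,v^\top(a+b)v\ge\kappa^2 .$$

Squaring and summing over an eigenbasis gives $|(a-b)^2|\le|a^2-b^2|$. Therefore, pointwise,

$$2|B'|^2\le\tfrac12\mathbb E|a^2-b^2|^2=T_\gamma\big(|B|^2\big)-|T_\gamma B|^2\le T_\gamma\big(|B|^2\big)-|B'|^2 .$$

Averaging over $y$ finishes the proof. ∎

Let $\omega=\sqrt\rho$, $J=\lceil\sqrt D\rceil$ and $\gamma=\omega^{1/J}$. Starting from $B_0=B$, define $W_i=T_\gamma\sqrt{B_{i-1}}$ and $B_i=T_\gamma B_{i-1}-W_i^2$. Unrolling this recurrence gives

$$T_\rho B=\sum_{i=1}^JT_{\omega\gamma^{J-i}}\big(W_i^2\big)+T_\omega B_J . \tag{6}$$

By Lemma E.1, $\|B_J\|_2\le3^{-J/2}$, and every $B_i$ has trace at most $1$ pointwise. Hence $|W_i|\le1$ pointwise, and $\|W_i-W_i^{\le\ell}\|_2\le\gamma^\ell$ for every $\ell$.

### E.3 Each Square Is Nearly Nonnegative

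Define $q>2$ by $1/q=1/(1+\omega)-1/2$. Choose $\ell=\Theta(D)$ with $2\ell\le d$ and $\omega^{d-2\ell}(q-1)^\ell\le1$. Fix $W=W_i$ and $\tau\in[0,\omega]$. Split $W=U+U_1+U_2$ into its parts of degree at most $\ell$, in $(\ell,d-\ell]$, and above $d-\ell$. Then

$$W^2=U^2+UU_1+(W-U)W+UU_2 .$$

If $f$ has degree at most $d$, then $\Phi(T_\tau f)=\mathbb E\,\mathrm{tr}(Y_zf(z'))$, where $z'$ is a noisy copy of $z\sim\nu$. The vector $z'$ is again $D$-wise uniform. We treat the four terms in turn.

1. $U^2$ is PSD and has degree at most $d$, so $\Phi(T_\tau U^2)\ge0$.
2. $UU_1$ has degree at most $d$, so $|\Phi(T_\tau(UU_1))|\le\|U\|_2\|U_1\|_2\le\gamma^\ell$.
3. Since $|W|\le1$ pointwise, $\|(W-U)W\|_2\le\gamma^\ell$.
4. $UU_2$ has no Fourier terms of degree at most $d-2\ell$. Hypercontractivity and Hölder's inequality give
$$\|T_\tau(UU_2)\|_2\le\omega^{(d-2\ell)/2}\|UU_2\|_{1+\omega}\le\omega^{(d-2\ell)/2}\|U\|_q\|U_2\|_2\le\gamma^\ell .$$

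Thus $\Phi(T_\tau W^2)\ge-3\gamma^\ell$. Substituting into (6),

$$\Phi(T_\rho B)\ge-3J\,\omega^{\ell/J}-3^{-J/2}\ge-e^{-\Omega(\sqrt D)} .$$

This proves (5), and with it Lemma 4.2. ∎
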